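# No Closed Form for the Maximal Shield: Sampled Steering of a Kinematic Bicycle Among Disks Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** ShieldNN gives a closed-form interval of safe steering angles for the Kinematic Bicycle Model (KBM) near one obstacle, and treats several obstacles by intersecting these intervals. We show that this approach cannot be made exact for a vehicle that drives at constant speed and holds its steering between samples. First, finitely many equal disks, which may overlap and may be touched, can make the set of safe steering angles a Cantor set. Second, deciding whether collision can be avoided is PSPACE-hard, even when an error in the safety radius, specified in binary, is tolerated. Consequently, unless PSPACE ⊆ P/poly, ReLU shields that are maximal up to this tolerance cannot always have polynomial size, even if each is designed for one known map. The results hold for every wheelbase, steering limit, safety radius and sampling distance (with rational lengths for the complexity statements).

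## I. Introduction

A controller shield overrides commands that would make a collision unavoidable. Ferlez, Elnaggar, Shoukry and Fleming [1] derive one for the KBM from a Control Barrier Function (CBF) [2]. Their shield, ShieldNN, changes only the steering, and it describes a whole *set* of safe commands in closed form. For several obstacles, it intersects the individual sets at each time step and raises a flag when the intersection is empty. This rule may reject safe commands, and its flag may come too late: the multi-obstacle experiments in [1] still record collisions.

It is natural to seek a better formula, or a larger network, that removes both defects. In this paper, we prove lower bounds against any such improvement. We keep the KBM and the equal circular obstacles of [1]. We assume that the speed is constant and that the steering is held between samples, as it is when a shield runs at discrete time steps. We make no claim about continuously varying steering.

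The main idea is that sampling gives the vehicle a memory. On a straight lane, it remembers *where along the lane its samples fall*. We show that obstacles can test and modify this quantity, with two consequences:

> **No closed form** (Section VI). If touching an obstacle is allowed, the safe steering angles at a single state can form a Cantor set.

> **No efficient substitute** (Section VII). Staying on a single-lane ring road, with no junctions or crossings, can require solving any problem in PSPACE.

**Related Work.** Composition methods such as [3] make several CBFs jointly feasible by restricting the safe set. Our results concern the largest safe set, whatever method describes it.

For a continuously steered car among polygons, reachability is decidable in exponential time [4]. A path can also be found in time polynomial in the input and in the number of segments of the simplest solution [5]. The closest lower bounds we know are the NP-hardness of finding a *shortest* path [6] or a *non-self-intersecting* one [7]. PSPACE-hardness is known for robots with many degrees of freedom [8], and for systems whose dynamics are built to simulate a machine [9], [10]. Here the dynamics are fixed, the obstacles are planar and static, and the only requirement is to avoid them.

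We borrow two ideas. Storing information in exponentially small displacements goes back to Canny and Reif [11]. The counting argument in Lemma 2 is adapted from Fearnley and Jurdziński [12].

## II. Preliminaries

### A. Notation

We identify the plane with $\mathbb C$ and call the real line the *axis*. A *Cantor set* is a nonempty compact subset of $\mathbb R$ with no interior points and no isolated points. The constants $c,C$, and those in $O(\cdot)$, may depend on the vehicle and the safety radius, but not on the input of a reduction.

### B. Closed Forms

We say that a set has a *closed form* if it is definable in $\mathbb R_{\mathrm{an},\exp}$. This covers all finite formulas built from arithmetic, comparisons, exponentials, trigonometric functions on bounded intervals, and quantifiers over the reals. In particular, it covers ReLU and sigmoid networks. We use two standard facts.

**Fact 1** ([13]). *A closed-form subset of $\mathbb R$ has finitely many connected components. In a closed-form family of such sets, their number is uniformly bounded.*

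**Fact 2** (Łojasiewicz inequality [14]). *Let $\Pi\ge0$ be continuous and subanalytic on a compact box, with nonempty zero set $Z$. Then $\operatorname{dist}(\cdot,Z)\le C\,\Pi^{1/\nu_0}$ for some $C$ and some positive integer $\nu_0$.*

## III. Problem Formulation

Take the distance traveled in one sampling period as the unit of length, and let $\ell>0$ be the distance from the rear axle to the center of mass. A *pose* $\chi=(p,\psi)$ consists of the center of mass and the heading. In terms of distance traveled, the KBM of [1] is

$$
p'=e^{i(\psi+\beta)},\qquad \psi'=k\triangleq\frac{\sin\beta}{\ell},\qquad |\beta|\le\beta_{\max}. \tag{1}
$$

As in [1], we use $\beta$ as the steering input. It is constant on each interval $[j,j+1)$, during which $p$ traces a unit-length arc of curvature $k$. We call this arc a *step*.

A *layout* is a finite set $\mathcal O$ of obstacle centers. Let $V_{\mathcal O}(r)$ be the set of poses from which some steering sequence keeps $\operatorname{dist}(p,\mathcal O)\ge r$ at all times. Let $R_{\mathcal O}(\chi,r)$ be the set of first terms of such sequences from $\chi$. For safety radius $\bar r$, the maximal shield permits exactly $R_{\mathcal O}(\chi,\bar r)$.

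**Problem 1.** *Find a closed form for $R_{\mathcal O}(\chi,\bar r)$.*

**Problem 2.** *Given a layout $\mathcal O$ and a tolerance $w>0$, find:*

1. *a monitor that returns $1$ on $V_{\mathcal O}(\bar r+w)$ and $0$ outside $V_{\mathcal O}(\bar r-w)$;*
2. *a ReLU network from poses to steering angles that keeps the vehicle at distance at least $\bar r$ from $\mathcal O$, from every start in $V_{\mathcal O}(\bar r+w)$.*

A ReLU filter that is safe from these starts yields the network in item 2, by applying it to the zero command.

For the rest of the paper, fix any $\ell,\bar r>0$ and $\beta_{\max}\in(0,\pi/2)$.

**Theorem 1.** *There are a layout $\mathcal O$ and a pose $\chi$ for which $R_{\mathcal O}(\chi,\bar r)$ is a Cantor set. In particular, this set has no closed form.*

**Theorem 2.** *Let $\ell$ and $\bar r$ be rational, and let $L$ be a language in PSPACE. In time polynomial in $n$, one can compute a rational layout $\mathcal O_n$, a rational $w_n>0$, and, for any given $s\in\{0,1\}^n$, a rational pose $\chi_s$ such that*

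$$
s\in L\ \Rightarrow\ \chi_s\in V_{\mathcal O_n}(\bar r+w_n),
\qquad
s\notin L\ \Rightarrow\ \chi_s\notin V_{\mathcal O_n}(\bar r-w_n).
$$

*Thus, evaluating any monitor for Problem 2 is PSPACE-hard.*

**Corollary 1.** *Let $\ell$ and $\bar r$ be rational. Suppose that every rational instance of Problem 2 has a network with rational weights whose bit length is polynomial in that of $(\mathcal O,w)$. Then PSPACE ⊆ P/poly.*

The proofs have three stages:

> **(1) Design blocks of obstacles** that act on the position of the samples (Section IV).
>
> **(2) Join the blocks into a ring** that repeats a given program (Section V).
>
> **(3) Choose the programs** (Sections VI and VII).

## IV. The Sampling Offset: the Basis of the Constructions

All disks below are open and have a common radius $r\in[\bar r,\bar r+1]$. All constants are uniform in $r$.

A *gate* at a point of a line is the pair of disks tangent to the line at that point. A unit segment is *guarded* if it has gates at one third and two thirds of its length. A pose is *aligned* with an oriented line if $p$ lies on the line and $\psi$ is its direction.

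A *block* has a reference trajectory of $m$ steps starting from the pose $(0,0)$. The first and last reference steps are straight and guarded. The block also has two *walls*, made of the disks centered at $j\eta\pm i(r+\eta)$ for integers $j$ with $-3\le j\eta\le m+3$. Here $\eta>0$ is a small constant. We use four kinds of block.

| Block | $m$ | Reference trajectory | Additional gates |
|---|---|---|---|
| Bend$(k_1,k_2)$ | 4 | curvatures $0,k_1,k_2,0$ | none |
| Test$(a,b,h)$ | 7 | straight | at $1+a$ and $6+b$ on the axis; the segment from $3+ih$ to $4+ih$ is guarded |
| Fold | 8 | straight | at $4-d_1$ and $4+d_2$ on the axis |
| Source | 5 | straight | at $1$ on the axis |

A *passage* is a trajectory of $m$ steps that avoids the block's disks and whose initial pose has all three coordinates in $[-\eta,\eta]$. Its *offsets* $x$ and $x'$ are its initial and final displacements from the reference trajectory, measured along the reference heading.

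**Proposition 1.** *One can fix $0<d_1<d_2<1/4$, then $\eta>0$, and then any sufficiently small $\theta>0$, so that the following holds for $|a|,|b|,|h|\le\eta$ and $|k_1|,|k_2|\le\theta$. Every passage begins and ends aligned with the corresponding guarded segment. Moreover:*

**(i) Bend.** *Every passage has $x'=f(x)$, where $f$ is analytic, $f(0)=0$, and*

$$
f'(0)=1-\left(\ell^2+\tfrac13\right)(k_1^2-k_2^2)+O(|k_1|^3+|k_2|^3). \tag{2}
$$

*If $k_1=k_2$, then $f'(0)=1$. A passage exists for all small $x$.*

**(ii) Test.** *If $h\ne0$, every passage has $x>a$, $x'<b$ and $x'=x-E(h)$, where $0\le E(h)=O(h^2)$. A passage exists whenever $a+C\sqrt{|h|}\le x\le b-C\sqrt{|h|}$.*

**(iii) Fold.** *Every passage has either $x'=x$, or else $x>0$ and $x'=g(x)$. Here $g$ is analytic, $g(0)=0$ and $g'(0)=-\mu<0$. The first alternative is realized for all small $x$, and the second for all small $x>0$. If $\ell$ is rational, so is $\mu$.*

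**(iv) Source.** *If $x<0$, the only passage is straight. Suppose instead that the vehicle starts aligned with the axis at $1+x$, with $x>0$ small, and that its first step has curvature $k$. It can finish the block only if $|k|\le Cx$, and it can do so if $|k|\le cx^2$. Its exit offset is $x-W(k)$, where $W$ is even, analytic, strictly increasing in $|k|$, and $W(0)=0$.*

*Proof.* See Appendix B. ∎

The Fold is the essential block. It offers a choice between two *isolated* exit offsets within one lane. The alternatives need no obstacle between them, which is why the disks can be arbitrarily large compared with a step.

## V. From Programs to Layouts

Fix a small scale $\sigma>0$, and regard an offset $x$ as storing the *value* $t=x/\sigma$. A *program* is a finite list of the following instructions:

- $\mathsf{shift}(c)$: replace $t$ by $t+c$.
- $\mathsf{scale}(\lambda)$: replace $t$ by $\lambda t$, where $\lambda>0$.
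- $\mathsf{test}(a,b)$: continue only if $a<t<b$.
- $\mathsf{fold}(a)$: keep $t$ or, if $t>a$, optionally replace it by $a-\mu(t-a)$.

Our programs use a fixed finite set of factors $\lambda$. Their values and parameters are bounded by a fixed constant.

**Design of the instructions.** Each block is placed, by a rigid motion, at the final reference pose of its predecessor. For $\mathsf{shift}(c)$, we slide all subsequent blocks back by $\sigma c$ along the current heading. For $\mathsf{test}(a,b)$, we use Test$(\sigma a,\sigma b,\sigma^5)$. For $\mathsf{fold}(a)$, we put a Fold between $\mathsf{shift}(-a)$ and $\mathsf{shift}(a)$.

For $\mathsf{scale}(\lambda)$, note that by (2) the multipliers $f'(0)$ of Bend$(k,0)$ and Bend$(0,k)$, with $0\le k\le\theta$, fill a neighborhood of $1$. One of them therefore equals $\lambda^{1/(2j)}$ for some fixed large $j$. We alternate that bend with its mirror image $j$ times. The total multiplier is $\lambda$, and the net turn is zero.

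**Design of the ring.** Fix $N\ge\pi/\theta$. A *side* consists of the blocks of the program, followed by Bend$(\pi/N,\pi/N)$, whose multiplier is $1$. A side may also begin with a Source. The rigid motion from the start of a side to its end rotates by $2\pi/N$, so it has order $N$. Hence $N$ sides close up exactly into a ring.

**Proposition 2.** *There are constants $\sigma_0>0$ and $\nu\in\mathbb N$, independent of the length of the program, such that for $\sigma\le\sigma_0$:*

1. *The passages supplied by Proposition 1, with offsets $O(\sigma)$, avoid every disk of the ring.*
2. *Each instruction is executed with error $O(\sigma)$ in its result, in the derivative of its result, and in its thresholds.*
3. *In a ring without Sources, the bounds on results and thresholds also hold for trajectories that start aligned at a block's entry, with offset $O(\sigma)$, and penetrate no disk by more than $\sigma^\nu$.*

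*Proof.* (1) Let $S$ be the length of the reference ring. Its direction at arc length $s$ is $2\pi s/S+O(\theta)$. Comparison with a circle shows that points at distance $s\le S/2$ along it are at least $s/2-O(\sigma)$ apart. Thus a disk can come near only those parts of the ring that are within a bounded arc length of its own block.

Those parts lie within $O(\theta)$ of the block's axis and of the line of each of its gates. For small $\theta$, the reference ring therefore clears all walls by $\eta/2$. It also clears the disks of each gate by a positive constant, except within distance $d_1/2$ of the gate point. The passages constructed in Appendix B are within $O(\sqrt\sigma)$ of the reference ring. So only a block's own gates matter, and Proposition 1 accounts for these.

(2) Rescale the maps of Proposition 1 by $\sigma$ and apply Taylor's theorem.

(3) Only finitely many kinds of block occur, if $r,a,b,h$ are regarded as parameters. For each kind, consider the compact box of parameters, initial poses and $m$ steering angles. The greatest depth of penetration into the block's disks is a continuous subanalytic function on this box.

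Take $\nu=6\nu_0$, with $\nu_0$ large enough for all kinds. By Fact 2, a trajectory with penetration at most $\sigma^\nu$ is within $O(\sigma^6)$ of an exact passage, through a block whose parameters differ by $O(\sigma^6)$. The height $h=\sigma^5$ of a Test remains nonzero, so Proposition 1 applies to that passage. This gives the required bounds. It also places the trajectory in the box of the next block, and induction completes the proof. ∎

## VI. A Cantor Set of Safe Steering Angles

*Proof of Theorem 1.* Take $r=\bar r$ and $\lambda=8\max\{1,1/\mu\}$. Let each side begin with a Source, followed by the program

$$
\mathsf{fold}(0);\ \mathsf{test}(-2,-1);\ \mathsf{shift}(\tfrac32);\ \mathsf{scale}(\lambda);\ \mathsf{fold}(0);\ \mathsf{test}(-2,-1).
$$

Record the value just before the first test of each side. A vehicle that survives the second test has a negative value, so the next Source and the fold after it leave that value unchanged. Ignoring errors, consecutive recorded values $t,t'$ therefore satisfy one of

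$$
t=-\frac32+\frac{t'}{\lambda},\qquad t=-\frac32-\frac{t'}{\mu\lambda}. \tag{3}
$$

These maps are injective contractions of $[-3,-\tfrac12]$, with disjoint images inside $[-\tfrac{15}8,-\tfrac98]$. By Proposition 2, the true maps are $O(\sigma)$-close to them in $C^1$. Fix $\sigma$ small. The true maps are then also injective contractions with disjoint images, so their attractor $K$ is a Cantor set.

Every value that survives forever lies in $K$, since it lies in the image of arbitrarily long compositions of the two maps. Conversely, every value in $K$ has a successor in $K$ and passes the tests with a fixed margin. Thus $K$ is exactly the set of recorded values that can survive forever.

Let $K^+=g^{-1}(\sigma K)$. This Cantor set consists of the positive offsets with which a vehicle can leave a Source and survive forever. Choose $x_0\notin K^+$ slightly larger than $\min K^+$, so close to it that

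$$
W(k)\le x_0-\min K^+\quad\Longrightarrow\quad |k|\le cx_0^2. \tag{4}
$$

Let $\chi$ be the aligned pose at $1+x_0$ in a Source.

By Proposition 1(iv), a safe first curvature has $|k|\le Cx_0$. Then $W(k)=O(x_0^2)$, so the exit offset is positive. Together with (4), this shows that $k$ is safe if and only if $x_0-W(k)\in K^+$.

The set $K^+\cap(0,x_0)$ is nonempty, and both open and closed in $K^+$, so it is a Cantor set. The safe curvatures form two disjoint homeomorphic copies of it, one for each sign of $k$. Their union is a Cantor set, and so is its image under $\beta=\arcsin(\ell k)$. Fact 1 excludes a closed form. ∎

## VII. Extending the Construction to PSPACE

### A. A Guarded Choice

**Lemma 1.** *There is a rational constant $\varepsilon\in(0,1)$ with the following property. For $|a|,|b|,|c|\le\varepsilon$, there is a program $\mathsf{option}(a,b,c)$ of bounded length whose outputs on an input $|t|\le\varepsilon$ are exactly $t$ and, if $a<t<b$, also $t+c$.*

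*Proof.* Begin with $\mathsf{fold}(-1)$. This creates a *skip* branch with value $t$, and a *take* branch with value $-(1+\mu)-\mu t$. For small $\varepsilon$, the branches occupy two well-separated clusters.

Suppose that two clusters are centered at $z$ and $z+D$, with $D>0$. For $\tau\in(0,1)$, a *leap* is a fold at $z+\tau D$, followed by a test that the value is below this point. A leap leaves the lower cluster unchanged. It forces the upper cluster to fold, and moves its center to

$$
z-\big(\mu-(1+\mu)\tau\big)D.
$$

Let $\tau_*=\mu/(1+\mu)$. A leap with $\tau=\tau_*/2$ exchanges the order of the clusters, and one with $\tau=\tau_*$ superimposes them. Continue as follows, using a large constant for the unused bound of each test.

1. Test that the value exceeds $-(1+\mu)-\mu b$. This imposes $t<b$ on the take branch only.
2. Leap with $\tau_*/2$, so that the take branch is uppermost. Test that the value is below $-(1+\mu)-\mu a$. This imposes $t>a$ on the take branch only.
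3. Leap with $\tau_*/2$ again. The take branch now has value $z_0+\mu^2t$, for a constant $z_0$.
4. Leap with $\tau=\tau_*+O(c)$, chosen so that the skip branch gets value $z_0+\mu^2(t-c)$.
5. Apply $\mathsf{shift}(\mu^2c-z_0)$ and $\mathsf{scale}(\mu^{-2})$.

The skip branch ends at $t$, and the take branch at $t+c$. Every fold point is at least a fixed distance from both cluster centers, so a small enough $\varepsilon$ rules out other branches. ∎

### B. A Counter System

A *counter system* is a list of rules $(I,c)$, where $I$ is an interval of integers and $c$ is an integer. A *move* chooses a rule with $u\in I$ and replaces $u$ by $u+c$. Write $L(s)=1$ if $s\in L$, and $L(s)=0$ otherwise.

**Lemma 2.** *Let $L$ be in PSPACE. In time polynomial in $n$, one can compute integers $M,H,u_*$ and a counter system with all $I\subseteq[0,M)$ and $|c|<M$. For $s\in\{0,1\}^n$, one can likewise compute values $u_s,u_{s,0},u_{s,1}$ such that:*

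1. *The successors of $u_s$ are the two distinct values $u_{s,0}$ and $u_{s,1}$, and all runs from $u_s$ stay in $[0,M)$.*
2. *If $e=L(s)$, some run from $u_{s,e}$ reaches $u_*$ within $H$ moves.*
3. *If $e\ne L(s)$, every run from $u_{s,e}$ has at most $H$ moves.*
4. *The rules include $([u_*-2,u_*+2],\pm1)$.*

*Proof.* By the standard reduction [15], the statement $e=L(s)$ is expressed by a formula $Q_1v_1\cdots Q_qv_q\,\phi$ with free variables $(s,e)$. Here $\phi$ is in 3-CNF, and the formula is computable in time polynomial in $n$.

The leading part of the counter holds a control state. Below it come the following digits in base $2^{q+2}$, in decreasing order of significance:

- one digit for each clause, initially zero;
- a pair $(A_i,B_i)$ for each $i=q,\dots,1$, initially zero;
- one digit for each free variable, initially $2^q$ if its value is $0$, and zero otherwise.

This defines $u_{s,e}$. The first move from $u_s$ merely initializes the digit of $e$. A rule can add constants to any digits. It can also require a prescribed *prefix* of digits, since that is an interval condition.

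The system works in rounds, each with three stages.

*Guess.* Guess each variable in turn, and add $1$ to the digit of each clause that the guess satisfies. For $v_i$, also increment $A_i$ if the guess is $0$, and $B_i$ otherwise. For a free variable, add the guess to its digit.

*Check the clauses.* From the top down, require each clause digit to be $1$, $2$ or $3$, and clear it.

*Check the quantifiers.* For $i=q,q-1,\dots,1$, examine $(A_i,B_i)$, writing $h_i=2^{q-i}$. Only these values are allowed:

| Quantifier | Begin the next round | Clear the pair and go to $i-1$ |
|---|---|---|
| $\forall$ | $(h_i,0)$ | $(h_i,h_i)$ |
| $\exists$ | $(h_i,0)$ or $(0,h_i)$ | $(2h_i,0)$ or $(0,2h_i)$ |

After clearing pair $1$, require every free-variable digit to be $2^q$, and move to $u_*$. Take $u_*$ to exceed all codes by at least $4$, let $M=u_*+4$, and add the rules of item 4.

Every check is a prefix condition, because the higher digits have just been cleared. The sum $A_i+B_i$ counts the rounds since pair $i$ was last cleared. By downward induction on $i$, this pair is examined exactly when the round number is a multiple of $h_i$. Hence there are at most $2^q$ rounds, no digit overflows, and we may take $H=2^q\operatorname{poly}(n)$.

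The checks say that $v_i$ is constant on each consecutive group of $h_i$ rounds. On the two halves of each group of $2h_i$ rounds, a universal variable takes both values, and an existential variable takes a single value. The last check says that every free variable was guessed correctly in every round. Thus a run reaches $u_*$ exactly when its rounds list, with repetitions, the plays of a winning strategy for the existential player. Such a strategy exists if and only if $e=L(s)$. ∎

### C. The Reduction

*Proof of Theorem 2.* Let the system of Lemma 2 have $J$ rules. Represent the integer $u$ by the value $\kappa u$, where $\kappa=\varepsilon/(2M)$. For each rule $(I,c)$ in turn, the program contains

$$
\mathsf{option}\big(\kappa(\min I-\tfrac12),\ \kappa(\max I+\tfrac12),\ \kappa(c+M)\big).
$$

It ends with $\mathsf{test}(\kappa(M-\tfrac12),1)$ and $\mathsf{shift}(-\kappa M)$.

Taking an option raises the counter to at least $M$, which disables all later options. Taking none fails the final test. So each side performs exactly one move.

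Both branches of an option have slope $1$. By Proposition 2, the errors therefore *add*, and total $O(\sigma J(H+2))$ over $H+2$ sides. Choose $\sigma=2^{-\operatorname{poly}(n)}$ so that this total, and every threshold error, is below $\kappa/8$. During these sides, the possible moves of the vehicle are exactly those of the counter system. Penetrations of depth at most $\sigma^\nu$ allow no others.

Start the vehicle aligned at the beginning of a side, with value $\kappa u_{s,e}$. If $e\ne L(s)$, every trajectory penetrates some disk by more than $\sigma^\nu$ within $H+1$ sides.

If $e=L(s)$, a collision-free trajectory reaches a value within $\kappa/8$ of $\kappa u_*$. From then on, let it use whichever of the rules $\pm1$ points toward $u_*$. Its value at the start of each side stays within $5\kappa/4$ of $\kappa u_*$, well inside both guards. The errors no longer accumulate, and the vehicle survives forever.

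Finally, let $w_n=\sigma^\nu/4$. Build the ring with $r=\bar r+2w_n$, and round each center to a rational point within $w_n$. A collision-free trajectory keeps distance at least $\bar r+w_n$ from the rounded centers. Conversely, a trajectory that keeps distance $\bar r-w_n$ from them penetrates the original disks by at most $4w_n=\sigma^\nu$. So $\chi_s=(\sigma\kappa u_{s,1},0)$ has the required properties.

The layout has $O(J)$ disks. Their centers are obtained by composing $O(J)$ rigid motions, which involve only elementary functions, rational data and the fixed bend curvatures. Each nonzero bend curvature is $\pi/N$ or a simple root of a fixed elementary equation. The centers can therefore be computed to the required accuracy in polynomial time. ∎

*Proof of Corollary 1.* Take the network for $(\mathcal O_n,w_n)$ as advice. The aligned pose with value $\kappa u_s$ lies in $V_{\mathcal O_n}(\bar r+w_n)$ for every $s$. To remain safe from it, the network must make the move to $u_{s,L(s)}$ on the first side.

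That side has polynomially many steps, and the network has Lipschitz constant at most $2^{\operatorname{poly}(n)}$. Simulating the closed loop with polynomially many bits therefore identifies the move, and hence $L(s)$. ∎

## Appendix A: Discussion

**Question 1: Do the results depend on touching the obstacles?** Theorem 2 does not, because of its tolerance. Theorem 1 does, but it has a counterpart that does not. Keep its layout and pose. By compactness of the space of steering sequences, the compact sets $R_{\mathcal O}(\chi,\bar r-w)$ decrease to the Cantor set as $w\downarrow0$. Any finite collection of points in its gaps is therefore excluded for small $w$. The angles that avoid the *closed* disks of radius $\bar r-w$ lie between these two sets, so their number of components tends to infinity. By Fact 1, no closed form describes them as a function of the radius.

**Question 2: Is PSPACE the right class?** It is for a finite horizon $T$ given in binary, when $\sin\beta_{\max}$ is algebraic. Our negative instances collide within exponentially many steps, so hardness persists. Conversely, an error $\delta$ in each step of (1) changes the position by $O(T^2\delta)$. One can thus guess and check a trajectory step by step with polynomially many bits, and Savitch's theorem gives a monitor in PSPACE. We prove no upper bound for the infinite horizon.

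**Question 3: What remains possible?** The theorems cover the vehicle of [1], with $\ell_r=2$ m and $\bar r=4$ m, at every rational sampling distance. However, the layouts use overlapping disks, and Theorem 2 uses an exponentially small tolerance. They do not exclude efficient shields that give up a fixed margin, assume separated obstacles, or also control the speed.

## Appendix B: Proofs for Section IV

### A. Three Observations

**Confinement.** The walls cover the lines $\operatorname{Im}p=\pm2\eta$ along the block. Consider a unit arc between these lines, with curvature bounded by $1/\ell$. As $\eta\to0$, its curvature tends to zero and its direction tends to $0$ or $\pi$. The heading is continuous and starts near $0$, which excludes $\pi$. Hence all passages tend uniformly to straight motion along the axis, with samples at the integers. We take $\eta$ small enough for the local arguments below to apply to every passage.

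**Gates.** The disks of a gate block the strip except at the gate point. A passage must visit that point, and any step containing it is tangent there to the gate's line. This holds even at an endpoint of the step.

A circle tangent to a line meets it only once. So the step along a guarded segment is straight, and its poses are aligned with that segment. Likewise:

> (∗) A step that contains a gate point, and begins or ends aligned with that gate's line, is straight.

If the aligned endpoint is the gate point itself, (∗) holds because tangency forces $\beta=0$.

**Two free steps.** Write $y=\operatorname{Im}p$. At straight motion, one step has the linearization

$$
y^+=y+\psi+(\ell+\tfrac12)k,\qquad \psi^+=\psi+k.
$$

After two steps, the Jacobian of $(y,\psi)$ with respect to the two curvatures is

$$
\begin{pmatrix}\ell+\frac32&\ell+\frac12\\ 1&1\end{pmatrix},
$$

which has determinant $1$. By the implicit function theorem, exactly one pair of small curvatures aligns a nearby pose with a given line near the axis. Similarly, exactly one such pair leads from the axis to a given small $(y,\psi)$. Both pairs depend analytically on the data.

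To verify that a trajectory is a passage, we use two elementary facts. A point at distance $D$ along a gate's line, and at height at most $D^2/(2r)$ from that line, avoids the gate. So does an arc of curvature $|k|\le1/r$ that is tangent at the gate point.

### B. Proof of Proposition 1(i)

The two middle steps join two prescribed lines, so they are determined analytically by $x$. At $x=0$ they are the reference steps. For small $\theta$ and $x$, they clear the walls and gates.

In one step, the rear axle $p-\ell e^{i\psi}$ moves by $\gamma(k)e^{i(\psi+k/2)}$, where

$$
\gamma(k)=\sqrt{1-\ell^2k^2}\,\frac{\sin(k/2)}{k/2}=1-\left(\tfrac{\ell^2}2+\tfrac1{24}\right)k^2+O(k^4).
$$

The total turn $\Theta=k_1+k_2$ is fixed, and the two steps displace the rear axle by

$$
D=\gamma(k_1)e^{ik_1/2}+\gamma(\Theta-k_1)e^{i(k_1+\Theta)/2}.
$$

Write $dD/dk_1=i\rho e^{i\varphi}$ with $\rho>0$. Expansion gives

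$$
\varphi=\tfrac\Theta2+\left(\ell^2+\tfrac13\right)(k_1-k_2)+O(k_1^2+k_2^2),
$$

and $\varphi=\Theta/2$ exactly when $k_1=k_2$. The quantity $x+D-x'e^{i\Theta}$ is constant. Differentiating it and projecting onto $e^{i\varphi}$ yields

$$
f'(0)=\frac{\cos\varphi}{\cos(\Theta-\varphi)},
$$

which proves both claims about $f'(0)$. ∎

### C. Proof of Proposition 1(ii)

If $x\le a$, the second step contains the gate at $1+a$, so it is straight by (∗). The third step must then join poses aligned with two distinct parallel lines. This is impossible, since equal headings force $k=0$. If $x'\ge b$, the same argument applies to the sixth and fifth steps.

Otherwise, each of the two lane changes has two free steps. Their curvatures are $O(h)$ and, by translation invariance, do not depend on $x$. Together they lose a horizontal distance $E(h)=O(h^2)$. The resulting trajectory has height $O(h)$. It therefore clears the gates at $1+a$ and $6+b$ when its curved steps stay $C\sqrt{|h|}$ away from them. For large $C$, this condition makes $h$ small enough to clear all other disks as well. ∎

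### D. Proof of Proposition 1(iii)

Let $\alpha_2$ be a large rational number, to be fixed below. Set

$$
\alpha_1=\alpha_2+1/\ell,\qquad d_1=1/\alpha_1,\qquad d_2=1/\alpha_2. \tag{5}
$$

Let the fourth and fifth steps meet at $4+\zeta+iy$, and put $D_1=d_1+\zeta$ and $D_2=d_2-\zeta$. These steps are tangent to the axis at their gates. Their curvatures are therefore $2y/(D_j^2+y^2)$, for $j=1,2$. Their directions at the junction are $2\arctan(y/D_1)$ and $-2\arctan(y/D_2)$.

The heading is the direction of travel minus $\beta$, and it must agree on the two sides of the junction. Thus

$$
2\arctan\frac y{D_1}+2\arctan\frac y{D_2}-\arcsin\frac{2\ell y}{D_1^2+y^2}+\arcsin\frac{2\ell y}{D_2^2+y^2}=0. \tag{6}
$$

Conversely, each small solution of (6) extends uniquely to a trajectory through all the gates, using two free steps on each side. The solutions with $y=0$ are straight and give $x'=x$.

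The left side of (6) is analytic and odd in $y$. Write it as $2y\,G(\zeta,z)$, with $z=y^2$. Then

$$
G(\zeta,0)=\left(\frac1{D_1}+\frac1{D_2}\right)\left(1-\frac\ell{D_1}+\frac\ell{D_2}\right),
$$

so $G(0,0)=0$ by (5). At $(0,0)$, the partial derivatives are

$$
G_\zeta=\ell(\alpha_1+\alpha_2)(\alpha_1^2+\alpha_2^2),
$$

$$
G_z=-\tfrac13(\alpha_1^3+\alpha_2^3)+\ell(\alpha_1^4-\alpha_2^4)-\tfrac23\ell^3(\alpha_1^6-\alpha_2^6).
$$

Since $G_\zeta>0$, the small solutions with $y\ne0$ form one analytic branch $\zeta=Z(z)$, with $Z(0)=0$. As $\alpha_1-\alpha_2$ is fixed, $G_z=O(\alpha_2^5)$. Hence

$$
|Z'(0)|\le C_\ell\,\alpha_2^2, \tag{7}
$$

where $C_\ell$ depends only on $\ell$.

Let $\vartheta=\psi+\beta$. Let $W_-$ and $W_+$ be the horizontal distances lost in the three steps before and after the junction, that is, the corresponding integrals of $1-\cos\vartheta$. By reflection symmetry, they are analytic functions of $z$ along the branch. The offsets are

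$$
x=Z(z)+W_-(z),\qquad x'=Z(z)-W_+(z). \tag{8}
$$

We claim that the losses dominate $Z$. On either group of three steps, $\psi$ vanishes at the outer end, and (1) gives $|\psi'|\le(|\vartheta|+|\psi|)/\ell$. By Grönwall's inequality, the junction heading $\psi_0$ satisfies $|\psi_0|\le\ell^{-1}e^{3/\ell}\int|\vartheta|$. For small angles, Cauchy–Schwarz then gives

$$
W_\pm\ge\tfrac14\int\vartheta^2\ge\tfrac1{12}\,\ell^2e^{-6/\ell}\,\psi_0^2.
$$

The fifth step shows that $\psi_0=-2(\alpha_2+\ell\alpha_2^2)y+O(y^3)$. Therefore

$$
W_\pm'(0)\ge\tfrac13\,\ell^4e^{-6/\ell}\,\alpha_2^4. \tag{9}
$$

Fix $\alpha_2>4$ so large that the bound (9) exceeds the bound (7). By (8), $dx/dz>0>dx'/dz$ at $z=0$. Eliminating $z>0$ gives $x>0$ and $x'=g(x)$, with $g$ analytic and $g'(0)<0$. The Taylor coefficients involved are rational when $\ell$ is, so $\mu$ is then rational too.

For small $x>0$, the trajectory on this branch has height and curvatures $O(\sqrt x)$. Its fourth and fifth steps avoid their own gates by tangency. Every other pair of a curved step and a gate is separated horizontally by at least $d_1/2$. The trajectory is therefore a passage. ∎

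### E. Proof of Proposition 1(iv)

If $x<0$, the second step contains the gate at $1$, so it is straight by (∗). The next two steps join the axis to itself, and are straight by uniqueness.

Now start at $1+x$ with $x>0$. Three steps precede the last guarded segment, and the first curvature $k$ determines the other two. The horizontal loss $W(k)$ is analytic, even and independent of $x$. The first step alone loses at least $ck^2$, so $W''(0)>0$. This gives the stated monotonicity. The trajectory has height $O(k)$, so it avoids all disks when $|k|\le cx^2$.

For necessity, consider the vehicle after it has traveled a distance $x$. It is within $2x$ of the gate at $1$, at a height of at least $x|\sin\beta|=x\ell|k|$. Avoiding that gate requires $2r\,x\ell|k|\le(2x)^2$. Hence $|k|\le2x/(\ell r)$. ∎
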